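\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm, mathtools}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\RP}{\mathbb{R}P}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Th}{\mathrm{Th}}
\newcommand{\triv}{\underline{\R}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{The Tangent Bundle Determines the Number \\ of Autoencoder Charts up to One}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $M$ be a closed connected smooth $d$-manifold. Let $c(M)$ be the least number of charts in an exact smooth autoencoder atlas with latent dimension $d$ and arbitrary open chart domains, and let $t(M)$ be the least $n\ge2$ such that $n$ open sets trivialising $TM$ cover $M$. We prove that $t(M)\le c(M)\le t(M)+1$. For every $n\ge 2$ we construct a manifold with $t(M)=n$ that needs $n+1$ charts. This lower bound also holds for approximate atlases whose reconstruction error is below the reach and whose differential error is below one. Finally, we give a connectivity criterion under which the extra chart can be removed. It yields $c(\RP^{31})=3$ and $c(\RP^{47})=5$, the two cases left open in Hopkins's 1989 computation of minimal atlases of real projective spaces.
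\end{abstract}

\section{Introduction}\label{sec:intro}

An autoencoder atlas describes a data manifold by several encoder--decoder pairs, each responsible for one open set. Every pair has to be trained, so a basic question is how few will do. Paluzo-Hidalgo and Ike \cite{PI} use such atlases to recover the tangent bundle and its first Stiefel--Whitney class, and they give two bounds on their size. A non-zero Stiefel--Whitney class forces at least two charts, and a good cover by coordinate domains gives an atlas with as many charts as the cover has members. For atlases built on good covers, they conclude that the count is governed by the homotopy type of the manifold, through its covering type \cite{KW}, and not by its tangent bundle.

We ask how far these bounds can be improved when the cover is unrestricted. The tangent bundle then fixes the answer to within one chart, and this margin is the best possible.

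\subsection*{From good covers to trivialising covers}

The definition of an atlas does not require a good cover. Nor does the orientability test: for any exact smooth atlas, the manifold is orientable exactly when the Jacobian signs are the coboundary of locally constant signs on the charts. The requirement is also expensive. A good cover of a closed $d$-manifold has at least $d+1$ members, even in the relaxed sense of \cite{PI}, because it must carry a non-zero \v{C}ech class of degree $d$. A sphere of any dimension has an atlas with two charts. In particular, the equality of the two counts in \cite[Corollary~5.9]{PI} must be read as a statement about atlases on good covers.

Write $c(M)$ for the unrestricted minimum and $t(M)$ for the least size, at least two, of an open cover trivialising $TM$. The differential of an encoder is a trivialisation, so $c(M)\ge t(M)$. Conversely, a trivialisation over a proper open subset gives a local diffeomorphism from that subset to $\R^d$. To have a decoder, this map must also be injective. The difference $c(M)-t(M)$ is therefore the price of decoding.

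\subsection*{Contributions}

Throughout, $M$ is closed, connected and smooth, and the latent dimension is $d=\dim M$.

\begin{enumerate}
\item \textbf{Decoding costs at most one chart} (Section~\ref{sec:upper}). Every $M$ satisfies $t(M)\le c(M)\le t(M)+1$ (Theorem~\ref{thm:upper}).

\item \textbf{The extra chart can be necessary for every value of $t$} (Section~\ref{sec:lower}). For each $n\ge2$ we give an explicit sphere bundle $M_n$ with $t(M_n)=n$ and $c(M_n)=n+1$. Every $(\varepsilon,\eta)$-approximate atlas of $M_n$ with $\varepsilon$ below the reach and $\eta<1$ also has at least $n+1$ charts (Theorem~\ref{thm:lower}). Both conditions are among the hypotheses of the stability theorem \cite[Theorem~4.7]{PI}. The proof starts from the sign cocycle of the atlas.

\item \textbf{Removing the extra chart} (Section~\ref{sec:equality}). We give a criterion for $c(M)=t(M)$ (Theorem~\ref{thm:equality}). It applies, for example, to spin manifolds with $t(M)\ge3$ and $d<8(t(M)-1)$. It also gives $c(\RP^{31})=3$ and $c(\RP^{47})=5$ (Theorem~\ref{thm:projective}).
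\end{enumerate}

\subsection*{Related work}

\emph{Minimal atlases.}
The numbers $c$ and $t$ are the embedding and immersion covering numbers of Berstein \cite{Berstein}. Hopkins \cite{Hopkins} computed $t(\RP^d)$ for all $d$ and showed that $c(\RP^d)=t(\RP^d)$ except possibly for $d=31$ and $d=47$, where $3\le c\le4$ and $5\le c\le 6$ respectively. To our knowledge these two cases have remained open. Minimal atlases of closed $3$-manifolds were determined in \cite{GGH}. We know of no earlier statement of the general bound $c\le t+1$, and of no earlier example with $c>t\ge3$.

\emph{Category and covers by balls.}
Singhof \cite{Singhof} showed that, under dimension and connectivity hypotheses, the Lusternik--Schnirelmann category gives the least number of balls covering a manifold. Theorem~\ref{thm:equality} is an analogue for charts, in which the connectivity is that of a classifying space. Its proof is a bad-simplex argument of the kind used in \cite{HV}. The proof of Theorem~\ref{thm:upper} adapts the device behind the product inequality for category \cite{CLOT}.

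\emph{Obstructions to embedding.}
Hsiang and Szczarba \cite{HS} used sphere bundles over spheres to produce parallelisable manifolds that do not embed in low codimension. Our examples use this idea in the fibres over a projective space. The work lies in forcing the obstruction into a single chart of an arbitrary atlas, and in keeping it when the encoder is not injective. For the first task we use the projective coordinates of a sign cocycle, as in Perea \cite{Perea}. For the second we use double point manifolds, whose relation to Hopf invariants is classical \cite{KS}.

\emph{Topological limits of autoencoders.}
Schonsheck, Chen and Lai \cite{SCL} introduced chart autoencoders and showed that one chart is not enough in general. Kvalheim and Sontag \cite{KvS} proved that a single autoencoder with latent dimension $d$ has error at least the reach on a closed $d$-manifold. Theorem~\ref{thm:lower} gives the same threshold for $n$ charts on $M_n$, provided $\eta<1$.

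\subsection*{Organisation}

Section~\ref{sec:background} fixes definitions and states the classical results we use. Sections~\ref{sec:upper}--\ref{sec:equality} prove the three contributions in order, and Section~\ref{sec:conclusions} lists open questions. Appendix~\ref{app:homotopy} contains a homotopy computation for projective spaces.

\section{Background}\label{sec:background}

\subsection{Atlases and covering numbers}

Let $M\subset\R^N$ be a closed connected smooth submanifold of dimension $d\ge1$. Its reach is denoted by $\tau(M)$. Nearest-point projection to $M$ is defined and continuous on the open $\tau(M)$-neighbourhood of $M$. We write $\triv^k$ for a trivial bundle and $\gamma$ for the canonical line bundle over a real projective space.

\begin{definition}[Autoencoder atlases, after \cite{PI}]\label{def:atlas}
Let $\{U_i\}_{i=1}^n$ be an open cover of $M$. Let $E_i\colon U_i\to\R^d$ be $C^1$, and let $D_i$ be a $C^1$ map from an open neighbourhood of $E_i(U_i)$ to $\R^N$. These data form an \emph{$(\varepsilon,\eta)$-approximate atlas} if, for all $i$ and all $p\in U_i$,
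\[
\|D_i(E_i(p))-p\|\le\varepsilon,\qquad \|d(D_i\circ E_i)_p-\Id_{T_pM}\|_{\mathrm{op}}\le\eta .
\]
They form an \emph{exact smooth atlas} if each $E_i$ is a smooth embedding and $D_i=E_i^{-1}$.
\end{definition}

The sets $U_i$ need not be connected. Definition~4.1 of \cite{PI} also asks the encoders to extend off $M$. Our lower bounds do not use this.

\begin{definition}[Covering numbers]
The number $c(M)$ is the least size of an exact smooth atlas. The number $t(M)$ is the least $n\ge2$ such that $M$ is covered by $n$ open sets over each of which $TM$ is trivial.
\end{definition}

\begin{lemma}[Elementary bounds]\label{lem:elementary}
\leavevmode
\begin{enumerate}
\item Replacing ``trivial'' by ``stably trivial'' does not change $t(M)$.
\item An approximate atlas with $\eta<1$ has at least $t(M)$ charts, and its encoders are local diffeomorphisms. In particular $c(M)\ge t(M)$.
\item If $z$ is a characteristic class of $TM$ of positive degree, or the class $[TM]-d\in KO(M)$, then $z^{t(M)}=0$.
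\end{enumerate}
\end{lemma}

\begin{proof}
(1) A proper open subset of $M$ has the homotopy type of a complex of dimension less than $d$. A stably trivial bundle of rank $d$ over such a complex is trivial. If a member of the cover is $M$ itself, use the complements of two distinct points instead.

(2) Since $\eta<1$, the map $d(D_i\circ E_i)_p$ is injective, so $dE_i$ trivialises $TM|_{U_i}$. A closed manifold has no local diffeomorphism to $\R^d$, so there are at least two charts.

(3) For a trivialising cover $\{U_i\}$, the class $z$ lifts to each pair $(M,U_i)$. The product of the lifts lies in the cohomology of $(M,M)$, which is zero.
\end{proof}

\begin{example}[The homotopy type does not control $c$]\label{ex:homotopy}
Let $Y$ be the $S^5$-bundle over $S^4$ classified by $24$ times a generator of $\pi_3(SO(6))$. It is fibre homotopy trivial because $\pi_8(S^5)=\Z/24$, and $p_1(Y)\neq0$ rationally. Hence $p_1(Y^j)^j\ne0$ and $c(Y^j)\ge j+1$. But $Y^j\simeq(S^4\times S^5)^j$, and the latter has two charts. Indeed, a product $X$ of spheres embeds as a hypersurface, so $(S^4\setminus\{\mathrm{pt}\})\times X$ embeds in codimension zero.
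\end{example}

\subsection{Classical results}

\begin{theorem}[Hirsch \cite{Hirsch}]\label{thm:hirsch}
A parallelisable $d$-manifold without compact components immerses in $\R^d$.
\end{theorem}

\begin{theorem}[Whitney \cite{Whitney}]\label{thm:whitney}
Let $W$ be a closed connected manifold of odd dimension $q\ge3$. A self-transverse immersion $W\to\R^{2q}$ with an even number of double points is regularly homotopic to an embedding.
\end{theorem}

\begin{theorem}[Adams \cite{AdamsHopf,AdamsVF}]\label{thm:adams}
\leavevmode
\begin{enumerate}
\item The Whitehead square $[\iota,\iota]\in\pi_{2q-1}(S^q)$ vanishes only for $q=1,3,7$.
\item The group $\widetilde{KO}(\RP^d)$ is generated by $\bar\gamma=[\gamma]-1$, and $\bar\gamma^2=-2\bar\gamma$. For $d=8j-1$ it has order $2^{4j-1}$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Zeeman \cite{Zeeman}]\label{thm:zeeman}
Let $S\subset C$ and $J$ be finite simplicial complexes. If a simplicial map $S\to J$ extends continuously over $C$, then it extends simplicially over a subdivision of $C$ that leaves $S$ unchanged.
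\end{theorem}

\section{Atlases from coloured triangulations}\label{sec:upper}

Both of our upper bounds come from colouring the vertices of a triangulation so that every colour spans a complex of less than half the dimension.

\subsection{From colourings to charts}

A \emph{smooth triangulation} is a homeomorphism from a finite simplicial complex $K$ to $M$ that is a smooth embedding on each closed simplex. Smooth triangulations exist, and their linear subdivisions are again smooth \cite{Munkres}. Given a colouring of the vertices, we write $K_i$ for the subcomplex of simplices all of whose vertices have colour $i$.

\begin{proposition}[Colouring criterion]\label{prop:colouring}
Suppose the vertices of a smooth triangulation of $M$ are coloured with $n$ colours so that, for every $i$, $\dim K_i<d/2$ and $TM|_{K_i}$ is stably trivial. Then $c(M)\le n$.
\end{proposition}

\begin{proof}
Let $f_i\colon M\to[0,1]$ be the sum of the barycentric coordinates of the vertices of colour $i$, and put $a=1/(2n)$. Since $\sum_i f_i=1$, the open sets $\{f_i>a\}$ cover $M$. We embed each of them in $\R^d$.

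\emph{Step 1: An embedding near $K_i$.}
The proper open subset $\{f_i>0\}$ deformation retracts onto $K_i=\{f_i=1\}$, so it is parallelisable. By Theorem~\ref{thm:hirsch} it has an immersion $e$ in $\R^d$. For a linear map $A\colon\R^N\to\R^d$ put $e_A(p)=e(p)+Ap$. When $p\ne p'$, the map $A\mapsto e_A(p)-e_A(p')$ is a submersion. The pairs of distinct points of $K_i$ form a finite union of manifolds of dimension less than $d$. By parametric transversality, $e_A$ is injective on $K_i$ for almost every $A$. For small $A$ it is also a local diffeomorphism along $K_i$. As $K_i$ is compact, $e_A$ then embeds a neighbourhood of $K_i$. This neighbourhood contains $\{f_i\ge b\}$ for some $b\in(a,1)$.

\emph{Step 2: Compression.}
Let $p$ lie in $R=\{a\le f_i\le b\}$. The function $f_i$ is affine and non-constant on the open simplex containing $p$, so it increases along some vector $v$ tangent to that simplex. Then $d(f_i|_\sigma)_p(v)>0$ for every $d$-simplex $\sigma\ni p$. These inequalities are convex in $v$ and persist near $p$. A partition of unity therefore gives a smooth vector field $X$ on $M$ and a constant $\kappa>0$ with
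\[
d(f_i|_\sigma)_p(X_p)\ge\kappa\qquad\text{for all $d$-simplices $\sigma$ and all }p\in\sigma\cap R .
\]
Along a trajectory in $R$, the lower derivative of $f_i$ is at least $\kappa$. The time-$1/\kappa$ flow thus carries $\{f_i>a\}$ into $\{f_i\ge b\}$. Composing it with $e_A$ gives the encoder.
\end{proof}

\subsection{The upper bound}

\begin{theorem}[Chart count up to one]\label{thm:upper}
Every closed connected smooth manifold of positive dimension satisfies
\[
t(M)\le c(M)\le t(M)+1 .
\]
\end{theorem}

\begin{proof}
The first inequality is Lemma~\ref{lem:elementary}(2). Put $n=t(M)\ge2$ and $k=\lceil d/2\rceil$. Take a trivialising cover $U_1,\dots,U_n$ and a smooth triangulation in which each closed simplex lies in some $U_i$. For a simplex $\sigma$ define
\[
\ell(\sigma)=\begin{cases}1&\text{if }\dim\sigma=0,\\ \min\{i:\sigma\subset U_i\}&\text{if }0<\dim\sigma<d,\\ n&\text{if }\dim\sigma=d,\end{cases}
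\qquad
h(\sigma)=\begin{cases}1&\text{if }\dim\sigma>k,\\ 1&\text{if }\dim\sigma=k\text{ and }\ell(\sigma)<n,\\ 0&\text{otherwise.}\end{cases}
\]
In the barycentric subdivision, give the barycentre of $\sigma$ the colour $\ell(\sigma)+h(\sigma)\in\{1,\dots,n+1\}$. We check the hypotheses of Proposition~\ref{prop:colouring}.

Both $\ell$ and $h$ are non-decreasing under inclusion of simplices, so both are constant along a monochromatic chain $\sigma_0\subsetneq\dots\subsetneq\sigma_r$. If $\ell<n$, the dimensions in the chain all lie in $[0,k-1]$ or all lie in $[k,d-1]$. If $\ell=n$, they all lie in $[1,k]$ or all lie in $[k+1,d]$. Each interval contains at most $k$ integers, so $r\le k-1<d/2$.

On a connected component of a colour class, $\ell$ has a constant value $i$. We claim that the component is a point or lies in $U_i$. It suffices to show that $\sigma_r\subset U_i$ for each of its chains with $r\ge1$. If $\dim\sigma_r<d$, this is the definition of $\ell$. If $\dim\sigma_r=d$, then $\ell(\sigma_0)=n\ge2$. So $\sigma_0$ is not a vertex and lies in no $U_j$ with $j<n$. The member of the cover containing $\sigma_r$ must then be $U_n$. This proves the claim, and $TM$ is trivial over every colour class.
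\end{proof}

\section{Manifolds that need the extra chart}\label{sec:lower}

For exact atlases and $t=2$, the signature already shows that the extra chart can be needed. A punctured K3 surface is parallelisable, so $t(\mathrm{K3})=2$. Two charts would split K3 along a hypersurface into two pieces of $\R^4$, and Novikov additivity would make its signature zero. This argument is specific to two pieces. We now give one that works for any number of charts and tolerates reconstruction error.

\subsection{The construction}

Fix $n\ge2$ and put
\[
k=n-1,\qquad s=\lfloor n/2\rfloor+1,\qquad q=3\cdot2^s-1 .
\]
Since $2^s$ divides $q+1$, the Hurwitz--Radon construction gives at least $2s-1\ge n$ independent vector fields on $S^q$. Hence
\begin{equation}\label{eq:xi}
TS^q\cong\xi\oplus\triv^{n}
\end{equation}
for a stably trivial bundle $\xi$ of rank $q-n$. Over $\RP^k$, let $\lambda=\gamma$ if $n$ is even and $\lambda=\triv$ if $n$ is odd.

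\begin{definition}[The manifolds $M_n$]
The manifold $M_n$ is the unit sphere bundle of $\xi\oplus\lambda\oplus\triv$ over $\RP^k\times S^q$.
\end{definition}

It is closed and connected, of dimension $k+q+(q-n+1)=2q$. The last summand gives a section, whose image $Q\cong\RP^k\times S^q$ has normal bundle $\xi\oplus\lambda$.

\begin{theorem}[Sharpness]\label{thm:lower}
For every $n\ge2$ we have $t(M_n)=n$. For any smooth embedding $M_n\subset\R^N$, every $(\varepsilon,\eta)$-approximate atlas with $\varepsilon<\tau(M_n)$ and $\eta<1$ has at least $n+1$ charts. In particular $c(M_n)=n+1$.
\end{theorem}

From an atlas with $n$ charts we will produce a closed $q$-manifold immersed in one latent space. Its normal bundle will force an odd number of double points, while the decoder will force an even number. Cohomology in this section has coefficients in $\Z/2$.

\subsection{Two parity lemmas}

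\begin{lemma}[Odd parity]\label{lem:odd}
Let $W$ be a closed connected $q$-manifold and $\pi\colon W\to S^q$ a map of non-zero degree modulo $2$. A self-transverse immersion $W\to\R^{2q}$ with normal bundle $\pi^*TS^q$ has an odd number of double points.
\end{lemma}

\begin{proof}
Otherwise Theorem~\ref{thm:whitney} gives an embedding with the same normal bundle. The Pontryagin--Thom collapse, followed by the map of Thom spaces over $\pi$, is then a map $S^{2q}\to\Th(TS^q)$ that is non-zero on $H^{2q}$. The space $\Th(TS^q)$ is $S^q\times S^q$ with the antidiagonal collapsed, so it is homotopy equivalent to $S^q\cup_{[\iota,\iota]}e^{2q}$. By the exact sequence
\[
\pi_{2q}(\Th(TS^q))\to\pi_{2q}(\Th(TS^q),S^q)=\Z\to\pi_{2q-1}(S^q),
\]
an odd multiple of $[\iota,\iota]$ vanishes. As $q$ is odd, also $2[\iota,\iota]=0$. Thus $[\iota,\iota]=0$, which contradicts Theorem~\ref{thm:adams}(1) because $q\ge11$.
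\end{proof}

\begin{lemma}[Even parity]\label{lem:even}
Let $V\subset\R^{2q}$ be a submanifold of dimension $q+k$ with normal bundle $\nu=\zeta\oplus\theta$, where $\zeta$ is stably trivial and $\theta$ is a line bundle. Let $f\colon W\to V$ be an immersion of a closed $q$-manifold. Suppose that $f^*\theta$ and the normal bundle of $f$ are trivial. Then $W\to\R^{2q}$ is regularly homotopic to a self-transverse immersion with an even number of double points.
\end{lemma}

\begin{proof}
After a small regular homotopy, $f$ is self-transverse in $V$. The unordered pairs $\{w,w'\}$ with $w\ne w'$ and $f(w)=f(w')$ form a closed manifold $\Delta$ of dimension $q-k$. The ordered pairs form a double cover $\widetilde\Delta\to\Delta$, with associated line bundle $L$. The map $j\colon\Delta\to V$, $\{w,w'\}\mapsto f(w)$, is an immersion. Its normal space is the sum of the normal spaces of $f$ at $w$ and $w'$. These are two copies of $\R^k$ exchanged by the deck transformation, so the normal bundle of $j$ is $\triv^k\oplus L^{\oplus k}$. Put $\alpha=w_1(L)$ and $\beta=w_1(j^*\theta)$.

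Push $f$ into a tubular neighbourhood of $V$ along a small section $v$ of $f^*\nu$. The double points of the result are the zeros of the section $v(w)-v(w')$ of $L\otimes j^*\nu$ over $\Delta$. For generic $v$, this section is transverse to zero and the pushed immersion is self-transverse. Since $w(\zeta)=1$, the number of double points modulo $2$ is
\[
\langle w_{q-k}(L\otimes j^*\nu),[\Delta]\rangle=\langle\alpha^{q-k-1}(\alpha+\beta),[\Delta]\rangle .
\]

We show that each component $\Delta_0$ of $\Delta$ contributes zero. The map $\widetilde\Delta\to V$ factors through $f$, so $\beta$ pulls back to zero on $\widetilde\Delta$. By the Gysin sequence, $\beta=\alpha$ or $\beta=0$ on $\Delta_0$. In the first case the contribution is zero.

In the second case, the stable normal bundle of $\Delta_0$ has total Stiefel--Whitney class $(1+\alpha)^k$. Let $U$ be its Thom class. The top homology class of the Thom space is spherical, so Steenrod squares of positive degree into the top degree vanish. We have $Sq(U\alpha^i)=U\alpha^i(1+\alpha)^{k+i}$. Taking $i=q-k-2^s\ge0$ gives
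\[
0=Sq^{2^s}\bigl(U\alpha^{q-k-2^s}\bigr)=\binom{2^{s+1}-1}{2^s}\,U\alpha^{q-k}=U\alpha^{q-k}.
\]
Hence $\alpha^{q-k}=0$ on $\Delta_0$, and the contribution is again zero.
\end{proof}

\subsection{The lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Write $M=M_n$. Let $x\in H^1(M)$ and $y\in H^q(M)$ be pulled back from the generators for $\RP^k$ and $S^q$, and let $u\in H^{q-k}(M)$ be Poincar\'e dual to $Q$. Then
\begin{equation}\label{eq:pairing}
\langle x^k\,y\,u,[M]\rangle=\langle x^ky,[Q]\rangle=1 .
\end{equation}

\emph{Step 0: The tangent bundle.}
Stably, $TM$ is the pullback of $\gamma^{\oplus n}\oplus\lambda$, which is an odd multiple of $\gamma$. It is stably trivial over the preimages of the $n$ affine charts of $\RP^k$, so $t(M)\le n$. Also $w_1(M)=x$ and $x^{n-1}\ne0$, so $t(M)=n$ by Lemma~\ref{lem:elementary}(3).

Now suppose that $M$ has an approximate atlas with $n$ charts, $\varepsilon<\tau(M)$ and $\eta<1$. Smaller atlases are excluded by Lemma~\ref{lem:elementary}(2).

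\emph{Step 1: A closed submanifold inside one chart.}
Each encoder $E_i$ is a local diffeomorphism and so orients $U_i$. Given an orientation of $T_pM$, let $o_i(p)=\pm1$ record whether $E_i$ agrees with it. For an exact atlas, the products $o_io_j$ are the sign cocycle of \cite{PI}. For a smooth partition of unity $\{\varphi_i\}$ subordinate to the cover, define
\[
\Theta\colon M\to\RP^k,\qquad \Theta(p)=[\varphi_1(p)o_1(p):\dots:\varphi_n(p)o_n(p)] .
\]
This map is smooth and is covered by an equivariant map from the orientation cover of $M$ to $S^k$. It therefore pulls the generator of $H^1(\RP^k)$ back to $w_1(M)=x$.

Let $\Sigma$ be the preimage of a regular value whose first coordinate is non-zero. Then $\Sigma\subset U_1$ is a closed manifold of codimension $k$ in $M$. It has trivial normal bundle and is Poincar\'e dual to $x^k$. The pullback of $\lambda$ to $\Sigma$ is trivial, because $x$ vanishes on $U_1$.

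\emph{Step 2: Transport to the latent space.}
Let $Z\subset\R^{2q}$ be the open set on which $D_1$ is defined and has distance less than $\tau(M)$ from $M$. It contains $E_1(\Sigma)$. Let $H\colon Z\to M$ be $D_1$ followed by nearest-point projection. Projecting the segments from $p$ to $D_1(E_1(p))$ shows that $H\circ E_1|_\Sigma$ is homotopic to the inclusion $\Sigma\subset M$.

Replace $E_1|_\Sigma$ by a $C^1$-close smooth immersion $e\colon\Sigma\to Z$. Its normal bundle is trivial, since $E_1$ is a local diffeomorphism. Replace $H$ by a homotopic smooth map such that both $H$ and $H\circ e$ are transverse to $Q$. The composite $H\circ e$ is still homotopic to the inclusion. Put
\[
V=H^{-1}(Q)\subset\R^{2q},\qquad W=(H\circ e)^{-1}(Q)\subset\Sigma .
\]
Then $V$ has dimension $q+k$ and normal bundle $H^*\xi\oplus H^*\lambda$, and $W$ is a closed $q$-manifold. Since $e$ is transverse to $V$, it restricts to an immersion $f\colon W\to V$ whose normal bundle is the restriction of that of $e$, hence trivial. By Step~1, $f^*H^*\lambda$ is trivial too.

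Let $\pi\colon W\to S^q$ be $H\circ f$ followed by the projection. By \eqref{eq:pairing}, its degree modulo $2$ is
\[
\langle(H\circ e)^*(y\,u),[\Sigma]\rangle=\langle y\,u,[\Sigma]\rangle=\langle x^k\,y\,u,[M]\rangle=1 .
\]
Replace $W$ by a component on which this degree is non-zero.

\emph{Step 3: The contradiction.}
By \eqref{eq:xi}, the immersion $W\to V\subset\R^{2q}$ has normal bundle
\[
\triv^k\oplus\pi^*\xi\oplus\triv\cong\pi^*TS^q .
\]
Lemma~\ref{lem:even} deforms it, without changing the normal bundle, to a self-transverse immersion with an even number of double points. This contradicts Lemma~\ref{lem:odd}. Finally, $c(M_n)=n+1$ by Theorem~\ref{thm:upper}.
\end{proof}

\begin{remark}[The obstruction is unstable]
Replace the stably trivial bundle $\xi$ by a trivial one. The stable tangent bundle of the resulting manifold is pulled back from the same bundle over $\RP^k$. This manifold does have an atlas with $n$ charts, each a copy of $\R^k\times S^q\times S^{q-k}$.
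\end{remark}

\section{Removing the extra chart}\label{sec:equality}

\subsection{A connectivity criterion}

\begin{theorem}[Criterion for $n$ charts]\label{thm:equality}
Let $B$ be a $(\rho-1)$-connected CW complex, with $\rho\ge1$. Let $g\colon M\to B$ be a map such that $TM$ is stably the pullback of a stable vector bundle over $B$. Suppose that $M$ is covered by $n\ge3$ open sets on each of which $g$ is null-homotopic. If
\begin{equation}\label{eq:range}
d<2(n-1)\rho,
\end{equation}
then $c(M)\le n$.
\end{theorem}

\begin{proof}
Call an $n$-coloured smooth triangulation $K$ \emph{admissible} if $g|_{K_i}$ is null-homotopic for every $i$. One exists: take $K$ so fine that each closed vertex star lies in a member of the cover, and colour the vertex by such a member.

Let $\mu$ be the largest dimension of a monochromatic simplex. If $\mu<d/2$, Proposition~\ref{prop:colouring} applies. Otherwise we construct an admissible subdivision with one fewer monochromatic $\mu$-simplex and none of larger dimension. Iterating this proves the theorem.

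Let $\sigma$ be a monochromatic $\mu$-simplex, of colour $i$. Let $\hat\sigma$ be its barycentre, $S$ its link, and $C=\hat\sigma*S$ the cone. The closed star of $\sigma$ is $\partial\sigma*C$, and
\[
\dim C=d-\mu\le\lfloor d/2\rfloor\le\mu .
\]
By maximality of $\mu$, no vertex of $S$ has colour $i$.

\emph{Step 1: Colouring the cone.}
For $j\ne i$ put $S_j=S\cap K_j$ and
\[
F_j=S_j\cup\bigl(\hat\sigma*S_j^{(\rho-2)}\bigr)\subset C,
\]
where the superscript denotes a skeleton and $\hat\sigma*\emptyset=\{\hat\sigma\}$. The $(\rho-2)$-skeleton of $F_j$ lies in a cone contained in $F_j$, so $F_j$ is $(\rho-2)$-connected. The join $J$ of disjoint copies of these $n-1$ complexes is therefore $((n-1)\rho-2)$-connected.

The complex $S$ is a subcomplex of $J$, and $\dim S\le\lfloor d/2\rfloor-1\le(n-1)\rho-2$ by \eqref{eq:range}. Hence the inclusion $S\to J$ extends continuously over $C$. By Theorem~\ref{thm:zeeman} it extends to a simplicial map $\psi\colon C'\to J$, where $C'$ subdivides $C$ and leaves $S$ unchanged. Give a vertex of $C'$ the colour $j$ if $\psi$ sends it into $F_j$. This extends the colouring of $S$. Replacing the star of $\sigma$ by $\partial\sigma*C'$ gives a coloured subdivision $K'$ of $K$.

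\emph{Step 2: Admissibility.}
The complex $K'_i$ is $K_i$ with the interior of $\sigma$ removed. For $j\ne i$ we have $K'_j=K_j\cup_{S_j}C'_j$. Since $C$ is contractible, the inclusion $C'_j\subset C$ and the map $\psi\colon C'_j\to F_j\subset C$ are homotopic relative to $S_j$. So the inclusion $K'_j\subset M$ deforms into $K_j\cup F_j$. This complex is obtained from $K_j$ by attaching cells of dimension at most $\rho-1$. As $g|_{K_j}$ is null-homotopic and $B$ is $(\rho-1)$-connected, $g$ is null-homotopic on $K_j\cup F_j$, and hence on $K'_j$.

\emph{Step 3: Counting.}
The simplex $\sigma$ has disappeared, and all new monochromatic simplices lie in $C'$. If $\dim C<\mu$, we are done. Otherwise $\dim C=\mu$, and the $\mu$-simplices of $C'$ are maximal in $C'$ and do not lie in $S$. Before forming $\partial\sigma*C'$, subdivide each monochromatic one at its barycentre. Give the barycentre a colour different from $i$ and from the colour of that simplex, which is possible because $n\ge3$. This only deletes simplices from colour classes and adds isolated points to them, so admissibility is preserved. No new monochromatic $\mu$-simplex remains.
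\end{proof}

\begin{corollary}[Equality when $t$ is large]\label{cor:equality}
Suppose $t=t(M)\ge3$. Then $c(M)=t$ if $d<2(t-1)$, or if $M$ is orientable and $d<4(t-1)$, or if $M$ is spin and $d<8(t-1)$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:equality} with $B=BO$, $BSO$, $B\mathrm{Spin}$ and $\rho=1,2,4$ respectively. We need that a map from an open set $U$ to $B$ is null-homotopic whenever its composite to $BO$ is. This follows from the fibration sequences relating the three spaces, because $[U,O]\to H^0(U;\Z/2)$ and $[U,SO]\to H^1(U;\Z/2)$ are surjective. For the second map, use the standard map $\RP^\infty\to SO$, which is an isomorphism on $\pi_1$.
\end{proof}

\subsection{Real projective spaces}

Corollary~\ref{cor:equality} does not cover $\RP^{31}$ or $\RP^{47}$. We use instead the $7$-connected cover $BO\langle8\rangle$ of $BO$. It is an infinite loop space, so homotopy classes of maps into it form an abelian group. The values of $t$ below are due to Hopkins \cite{Hopkins}. We need the form of his upper bound in which the null-homotopies take place in $BO\langle8\rangle$. We prove it in Appendix~\ref{app:homotopy} and claim no novelty for that computation.

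\begin{lemma}[Covers in $BO\langle8\rangle$]\label{lem:cover}
Let $m\in\{2,4\}$, let $X=\RP^{8m+6}$ and let $u\in[X,BO\langle8\rangle]$. Then $X$ is covered by $m$ open sets on each of which $(m+2)u$ is null-homotopic.
\end{lemma}

\begin{theorem}[The two exceptional projective spaces]\label{thm:projective}
We have $c(\RP^{31})=3$ and $c(\RP^{47})=5$.
\end{theorem}

\begin{proof}
Write $d=8m+15$ with $m\in\{2,4\}$. We must show that $c(\RP^d)=m+1$. The reduced class of the tangent bundle is $(d+1)\bar\gamma$. By Theorem~\ref{thm:adams}(2),
\[
(32\bar\gamma)^2=-2^{11}\bar\gamma\ne0\ \text{ in }\Z/2^{15},\qquad
(48\bar\gamma)^4=-3^4\,2^{19}\bar\gamma\ne0\ \text{ in }\Z/2^{23}.
\]
Hence $c(\RP^d)\ge t(\RP^d)\ge m+1$ by Lemma~\ref{lem:elementary}.

The class $8\bar\gamma$ vanishes on $\RP^7$, so it comes from the $7$-connected space $\RP^d/\RP^7$. It therefore lifts to some $u\in[\RP^d,BO\langle8\rangle]$, and $g=(m+2)u$ lifts the stable tangent bundle.

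Choose disjoint projective subspaces $\RP^8$ and $X=\RP^{8m+6}$ in $\RP^d$. The complement of either deformation retracts onto the other. Since $[\RP^8,BO\langle8\rangle]=H^8(\RP^8;\Z)=\Z/2$ and $m+2$ is even, $g$ is null-homotopic on $\RP^d\setminus X$. By Lemma~\ref{lem:cover}, $\RP^d\setminus\RP^8$ is covered by $m$ open sets on which $g$ is null-homotopic. Now apply Theorem~\ref{thm:equality} with $n=m+1$ and $\rho=8$. Condition \eqref{eq:range} reads $31<32$ for $m=2$ and $47<64$ for $m=4$.
\end{proof}

Together with \cite{Hopkins}, this shows that $c(\RP^d)=t(\RP^d)$ for every $d\ge1$.

\section{Conclusions and future work}\label{sec:conclusions}

Without the good-cover restriction, the tangent bundle of a closed connected manifold determines its least number of autoencoder charts to within one. The extra chart is needed for some manifold at every value of $t$, even by approximate atlases with $\varepsilon<\tau(M)$ and $\eta<1$. It is never needed for a real projective space.

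Our atlases come with no bounds on their Lipschitz constants, so we make no claim that training finds them. It would be useful to know how many charts are needed under such bounds. We also do not know whether $c$ can differ on two manifolds related by a homotopy equivalence that preserves the tangent bundle. By Theorem~\ref{thm:upper}, the difference would be at most one.

\appendix

\section{Proof of Lemma~\ref{lem:cover}}\label{app:homotopy}

Let $ko$ and $ksp$ be the connective real and symplectic $K$-theory spectra. We use the first two summands of the Mahowald--Milgram splitting \cite{Mahowald}: after localisation at $2$,
\begin{equation}\label{eq:splitting}
ko\wedge ko\simeq ko\vee\Sigma^4ksp\vee R,\qquad\text{where $R$ is $7$-connected.}
\end{equation}

\begin{lemma}[An exponent bound]\label{lem:exponent}
Let $b=\Sigma^8ko$, $m\ge1$ and $X=\RP^{8m+6}$. The group $[\Sigma^\infty X,b^{\wedge m}]$ is annihilated by $16$.
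\end{lemma}

\begin{proof}
We first show that $\pi_j(ko^{\wedge m})_{(2)}=0$ for $j=3,5,6$. For $m=1$ this is Bott periodicity. For $m\ge2$, \eqref{eq:splitting} expresses $ko^{\wedge m}$ as the wedge of $ko^{\wedge(m-1)}$, of $\Sigma^4ksp\wedge ko^{\wedge(m-2)}$ and of a $7$-connected spectrum. The cofibre of the unit map of $ko$ is $3$-connected, so $ksp\wedge ko^{\wedge(m-2)}$ has the same homotopy groups as $ksp$ in degrees at most $2$. Since $\pi_1ksp=\pi_2ksp=0$, the claim follows by induction.

The Atiyah--Hirzebruch spectral sequence filters $[\Sigma^\infty X,b^{\wedge m}]$ with quotients that are subquotients of
\[
H^{8m+j}\bigl(X;\pi_j(ko^{\wedge m})\bigr),\qquad 0\le j\le6 .
\]
Because $\dim X$ is even, its cohomology in positive degrees with coefficients in a group $A$ is $A/2A$ or $\{a\in A:2a=0\}$. So each quotient is annihilated by $2$, and only the four with $j=0,1,2,4$ can be non-zero.
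\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
Put $B=BO\langle8\rangle\simeq\Omega^\infty b$, taken as a CW complex whose $7$-skeleton is the base point. Let $g\colon X\to B$ represent $(m+2)u$.

\emph{Step 1: The map $X\to B^{\wedge m}$ induced by $(g,\dots,g)$ is null-homotopic.}
By the Freudenthal theorem, $B\to\Omega^\infty\Sigma^\infty B$ is $15$-connected. The counit $\Sigma^\infty B\to b$ induces a retraction of this map, so the counit is $16$-connected. Hence $\Sigma^\infty B^{\wedge m}\to b^{\wedge m}$ is $(8m+8)$-connected. The map $B^{\wedge m}\to\Omega^\infty\Sigma^\infty B^{\wedge m}$ is $(16m-1)$-connected. Both numbers exceed $\dim X$, so
\[
[X,B^{\wedge m}]\to[\Sigma^\infty X,b^{\wedge m}]
\]
is injective. The image of our map is the product $g\wedge\dots\wedge g=(m+2)^m\,u\wedge\dots\wedge u$. Both $4^2$ and $6^4$ are divisible by $16$, so it vanishes by Lemma~\ref{lem:exponent}.

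\emph{Step 2: Compression into the fat wedge.}
Let $T\subset B^m$ consist of the points with at least one coordinate at the base point, so that $B^m/T=B^{\wedge m}$. The pair $(B^m,T)$ is $(8m-1)$-connected and $T$ is $7$-connected. By homotopy excision \cite[Proposition~4.28]{Hatcher}, $\pi_i(B^m,T)\to\pi_i(B^{\wedge m})$ is bijective for $i\le8m+6$ and surjective for $i=8m+7$. The natural map from $T$ to the homotopy fibre of $B^m\to B^{\wedge m}$ is therefore $(8m+6)$-connected. By Step~1, $(g,\dots,g)$ lifts to this fibre. Since $\dim X=8m+6$, it is homotopic to a map $(g_1,\dots,g_m)\colon X\to T$.

\emph{Step 3: The cover.}
Let $O$ be a contractible open neighbourhood of the base point of $B$. The $m$ open sets $g_i^{-1}(O)$ cover $X$, and $g\simeq g_i$ is null-homotopic on the $i$-th of them.
\end{proof}

\end{document}
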